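# The Inverse Two-Columns Updating Method can fail from most starting points near a regular root

Claude

*Autonomous unpublished manuscript*

**Resumo**

Mostramos que o ITCUM pode deixar de convergir para a maioria dos pontos iniciais próximos de uma raiz regular de um sistema suave, qualquer que seja a escolha das colunas. O exemplo usa a inversa exata da Jacobiana no início e nos recomeços. Ele existe em toda dimensão $n\ge2$, para todo período de recomeço $m\ge8$ e também sem recomeços.

**Abstract**

The Inverse Two-Columns Updating Method (ITCUM) was introduced with a local convergence theorem that only requires its pivots to be nonzero. We show that this theorem is false, and remains false if convergence is claimed only for most starting points. For each dimension $n\ge2$ and each restart period $m\ge8$, or without restarts, we construct a $C^\infty$ diffeomorphism with Jacobian uniformly close to the identity on which ITCUM has cycles accumulating at the root. With exact inverse Jacobians as initial and restart matrices, and any choice of columns with nonzero pivots, these cycles capture every nearby starting point outside an exceptional set. The measure of this set within distance $r$ of the root can be made to decay as fast as we wish. In the plane and without restarts, we prove failure from most starts along a sequence of radii, for almost all initial matrices and for Baire-generic maps in suitable function spaces. The planar result also applies to the sequential secant method.

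**Key words:** Quasi-Newton methods, multiple secant equations, local convergence, attracting cycles.

## 1 Introduction

Consider the system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ is continuously differentiable with Jacobian $J$. A root $x_*$ is *regular* if $J(x_*)$ is nonsingular. Quasi-Newton methods approximate it by

$$x^{k+1}=x^k-H_kF(x^k), \tag{1}$$

where $H_k$ replaces the matrix $J(x^k)^{-1}$ of Newton's method. With $s^k=x^{k+1}-x^k$ and $y^k=F(x^{k+1})-F(x^k)$, the secant equation is $H_{k+1}y^k=s^k$.

The Inverse Column-Updating Method (ICUM) [9] enforces this equation by changing one column. It converges locally with restarts, and in the plane also without them [6]. Lopes, Ferreira-Mendonça and Pérez [5] proposed ITCUM, which changes two columns and enforces the last two secant equations. A version with $q$ columns appeared in [2]; our comments concern the statement in [5].

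Theorem 2.1 of [5] assumes

$$\|J(x)-J(x_*)\|\le L\|x-x_*\|^p,\qquad L,p>0. \tag{2}$$

It asserts Q-linear convergence if $x^0$ is close to $x_*$, the restart matrices are close to $J(x_*)^{-1}$, and no residual or pivot vanishes. Its proof chooses the neighborhoods in terms of a number $R$ that has a pivot in its denominator. This number depends on the run, and the hypotheses do not bound it.

The difficulty is familiar from Wolfe's sequential secant method [13]. Its theory requires iterates uniformly in general position [10, Chapter 11], and stabilized variants were designed for this reason [3], [8]. Failure for specially placed data is therefore to be expected (Proposition 2.2). One might still hope to save the theorem by assuming $F$ smooth, restarting with exact Jacobians, choosing better columns, or discarding a small proportion of starting points.

We show that these four concessions together are not enough. For $n\ge2$ and restart period $m\ge8$, or without restarts, there is a smooth system on which ITCUM falls into a cycle from all nearby starting points outside an arbitrarily thin set (Theorem 3.1). This covers both schedules in the experiments of [5], namely $m=30$ and no restarts. On the same system Newton's method converges globally and restarted ICUM converges locally. In the plane and without restarts, a similar failure occurs along a sequence of radii for almost all initial matrices and for generic maps in suitable spaces (Theorem 4.1).

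The closest examples we know concern Anderson acceleration, whose standard local theory assumes bounded coefficients [12]. Mai and Johansson [7] found a cycle for depth one, away from the solution. For depth at least two, Lerman and Zhang [4, Proposition S7.2] obtain divergence from nearby starts in one variable by selecting among nonunique coefficients. Quartz, Liu and De Sterck [11] construct smooth maps with arbitrarily small Lipschitz constant and a starting point whose iterates escape to infinity. We know of no earlier example in which cycles accumulate at a regular root and capture most nearby starts.

Prescribing an orbit first and fitting a function to it afterwards is a standard device; see, for instance, [1]. The linear system (7) below, which gives the weights of a prescribed scalar orbit, also appears in [11, Section 5.1]. What we add is a mechanism that leads almost all of a region into one such orbit and makes that orbit attracting, using a perturbation that is small in every derivative.

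**Section 2** describes the method geometrically. **Section 3** contains the main construction. **Section 4** treats general initial data in the plane, and **Section 5** gives conclusions and remaining questions.

## 2 Description of the method

We work in exact arithmetic. Norms are Euclidean, $B(x,r)$ is the open ball, and $|E|$ is the Lebesgue measure of a set $E$.

As in [5], the matrix $H_k$ is supplied at the *restart indices* $k=0$ and $k\equiv1\pmod m$. We write $m=\infty$ when only $H_0$ and $H_1$ are supplied. The restarts are *exact* if $H_k=J(x^k)^{-1}$ at these indices.

At any other index, put $Y=[y^{k-2},y^{k-1}]$ and $S=[s^{k-2},s^{k-1}]$. Choose two columns, and let $P\in\mathbb R^{2\times n}$ extract the corresponding coordinates. Then

$$H_k=H_{k-1}+(S-H_{k-1}Y)(PY)^{-1}P. \tag{3}$$

Up to sign, the *pivot* is $\det PY$. A choice of columns is *admissible* if the pivot is nonzero whenever $Y$ has rank two. The rule of [5] is admissible, with or without its pivot tolerance. We allow the choice to depend on any information.

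**Lemma 2.1** *Write $F(x)=x-g(x)$, and let $H_k$ be given by (3) with a nonzero pivot. Sums run over $h=k-2,k-1,k$.*

*(a) If the three residuals $F(x^h)$ lie in a two-dimensional subspace, then*

$$x^{k+1}=\sum\lambda_hx^h=\sum\lambda_hg(x^h),\quad\text{where}\quad\sum\lambda_h=1,\quad\sum\lambda_hF(x^h)=0. \tag{4}$$

*If also $x^{k-2},x^{k-1},x^k$ are not collinear and $\lambda_{k-2}\ne0$, then $x^{k-1},x^k,x^{k+1}$ are not collinear.*

*(b) If $H_{k-1}=I$, then*

$$x^{k+1}=\sum\lambda_hg(x^h),\quad\text{where}\quad\sum\lambda_h=1,\quad\sum\lambda_hPF(x^h)=0. \tag{5}$$

**Proof:** In both cases the nonzero pivot makes the weights exist and be unique. Put $\bar F=\sum\lambda_hF(x^h)$. The secant equations give $H_k(F(x^k)-F(x^h))=x^k-x^h$, so

$$x^{k+1}=\sum\lambda_hx^h-H_k\bar F.$$

In (a) we have $\bar F=0$. In (b) we have $P\bar F=0$, hence $H_k\bar F=\bar F$. Finally, a point with a nonzero barycentric coordinate at one vertex of a triangle is off the line through the other two. ∎

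For $n=2$, formula (4) always applies, and it is the sequential secant step. We first record the worst-case obstruction, which is classical in spirit.

**Proposition 2.2** *Let $n\ge2$ and $m\ge2$. Let $F$ be $C^1$ and not affine in any neighborhood of its regular root $x_*$. There are $x^0$ arbitrarily close to $x_*$ and $H_0,H_1$ arbitrarily close to $J(x_*)^{-1}$ such that $y^0,y^1$ are independent and $\|x^3\|$ is arbitrarily large, for every admissible choice of columns.*

**Proof:** Take $x_*=0$. Let $\Phi$ be the local inverse of $F$, and put $C=J(0)^{-1}$. Fix a small $\mu\in(0,1)$ and define $\Delta(u)=\Phi(\mu u)-\Phi(u)$.

If $\Delta(\mu u)=\mu\Delta(u)$ for all small $u$, then $\Delta(u)=\lim\mu^{-k}\Delta(\mu^ku)=(\mu-1)Cu$. Hence $\Phi(u)=-\sum_{k\ge0}\Delta(\mu^ku)=Cu$, which is excluded. So there are arbitrarily small $u$ with $\Delta(\mu u)\ne\mu\Delta(u)$.

Take $v$ independent of such a $u$, and set

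$$u_0=u+\beta v,\quad u_1=\mu u+\beta v,\quad u_2=\mu^2u+(\beta+\beta^2)v,\quad x^k=\Phi(u_k).$$

These iterates are produced by

$$H_k=C+\frac{(x^k-x^{k+1}-Cu_k)u_k^\top}{\|u_k\|^2},\qquad k=0,1.$$

Both matrices are as close to $C$ as we wish if $\mu$, then $u$, then $\beta>0$ are small. Since $y^0=(\mu-1)u$ and $y^1=\mu y^0+\beta^2v$, the secant equations give

$$H_2u_2=\frac{\mu^2}{\mu-1}s^0+\Big(1+\frac1\beta\Big)(s^1-\mu s^0).$$

As $\beta\to0$, we have $s^1-\mu s^0\to\Delta(\mu u)-\mu\Delta(u)\ne0$. Thus $\|x^3\|\to\infty$. ∎

This produces one bad step from finely tuned data. The next section produces permanent failure from typical data.

## 3 The nonconvergence

Fix $n\ge2$ and $m\in\{8,9,\dots\}\cup\{\infty\}$. Put $\ell=m$ if $m$ is finite, and $\ell=8$ otherwise. We call $x^0$ *trapped* if, with exact restarts and for every admissible choice of columns:

- the run is defined for all $k$, and $y^{k-1},y^k$ are independent for all $k\ge1$;
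- $J(x^k)=I$ at every restart index;
- $\inf_k\|F(x^k)\|>0$, and $x^k-\bar x^k\to0$ for a sequence $\bar x^k$ of period $2\ell$.

**Theorem 3.1** *Let $n\ge2$, $m\in\{8,9,\dots\}\cup\{\infty\}$ and $\varepsilon\in(0,1)$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are a $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$, with root $x_*$, and a Borel set $E$ such that:*

*(a) $J(x_*)=I$, $J$ is Lipschitz, and $\|J(x)-I\|\le\varepsilon$ for all $x$;*

*(b) $|E\cap B(x_*,r)|\le\omega(r)$ for all $r>0$;*

*(c) every $x^0\in B(x_*,1)\setminus E$ is trapped, and the limiting cycles accumulate at $x_*$.*

For example, one may take $\omega(r)=e^{-1/r}$. The trapped runs have nonzero residuals and pivots, and all their restart matrices equal $J(x_*)^{-1}$. Those starting near $x_*$ therefore satisfy every hypothesis of [5, Theorem 2.1]. For $\varepsilon<1/3$, each Newton step multiplies the error by at most $2\varepsilon/(1-\varepsilon)<1$, from any point.

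We first build a single trap. Write $\|g\|_N=\max_{0\le h\le N}\sup_x\|D^hg(x)\|$.

**Proposition 3.2** *Let $n,m,\varepsilon,\omega$ be as above, $\rho>0$ and $N\ge1$. Let $K\subset\{\|x\|\ge\rho\}$ be a compact set, each of whose points has pairwise distinct coordinates. There are $g\in C^\infty(\mathbb R^n,\mathbb R^n)$, $c\in\mathbb R^n$ and $\rho'>0$ such that:*

*(a) $\|g\|_N\le\varepsilon$, and $g(x)=c$ for $\|x\|\ge\rho$;*

*(b) the set $Z=\operatorname{supp}g\cap B(0,\rho)$ omits $0$, and $|Z\cap B(0,r)|\le\omega(r)$ for all $r>0$;*

*(c) for $F(x)=x-g(x)$, every $x^0\in K$ is trapped, with $\rho'\le\|x^k\|<\rho$ for all $k\ge1$.*

The idea is as follows. A region where $g$ is constant sends the iterates to one exact point. From there they run close to a line, and tiny transversal values of $g$ control the weights in (4). We use this control to throw them outwards into another region where $g$ is constant. That region sends them to a second line, and the second line sends them back.

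**Proof:** Rescaling $g$ to $hg(\cdot/h)$ rescales the runs and only changes the data $K,\varepsilon,\omega$. We may therefore assume $\rho=\ell$.

**Step 1: Lines and parameters.** Let $d_0=(1,\dots,1)^\top/\sqrt n$, and let $\Pi$ be a two-dimensional subspace containing $d_0$. Choose unit vectors $d_1,d_2\in\Pi$ so that $d_0,d_1,d_2$ are pairwise independent. We call $\mathbb Rd_i$ *line $i$*, and define successors by $0'=1$, $1'=2$, $2'=1$.

When working on line $i$, we write $(t,z)$ for $td_i+zd_{i'}$ and extend $t$ to a linear functional on $\mathbb R^n$. We put $j=\ell-3$ on line $0$, and $j=\ell-4$ on lines $1$ and $2$. Thus $j\ge4$.

Positive parameters $T,\delta,\tau,\kappa$ will be chosen in this order, each sufficiently small given its predecessors. We always require

$$T\le\frac1{4\ell},\qquad\delta\le\frac T4,\qquad\tau\le\frac{\delta^3}8.$$

Set $c_i=\delta d_i$ and

$$\mathcal I=\{\tau\}\cup\{u:\delta^3\le|u|\le3\delta/4\}.$$

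**Step 2: A family of reference orbits.** Fix a line. For $u\in\mathcal I$ define

$$z_0=0,\qquad z_1=\frac{\delta-u}{\delta-\tau},\qquad z_2=\frac{-u}{\delta-\tau-u},$$

$$t_0=\delta,\qquad t_1=u,\qquad t_2=\tau z_2,\qquad t_k=k+u\quad(3\le k\le j+1).$$

We have $\delta-\tau-u\ge3\delta/16$. It follows that $t_2(\mathcal I)\subset[-4\tau,0)\cup(0,\tau)$, so $t_2(\mathcal I)$ is disjoint from $\mathcal I\cup\{0,\delta\}$. Put

$$\varphi_0=\tau,\quad\varphi_1=\varphi_2=0,\quad\varphi_k=(-1)^{j-k}T\ \ (3\le k\le j),\quad f_k=t_k-\varphi_k.$$

Consecutive $f_k$ are distinct, so we may define the scalar secant points

$$q_k=\frac{f_k\varphi_{k-1}-f_{k-1}\varphi_k}{f_k-f_{k-1}},\qquad1\le k\le j.$$

All of them satisfy $|q_k|\le1$. Indeed, $q_1=t_2$ and $q_2=0$. For $k\ge3$ the denominator is at least $1/2$, and the numerator has modulus at most $2\ell T$. Since $j\ge4$, we also have

$$q_j=-T\,\frac{2j-1+2u}{1-2T}\in[-4jT,-T]. \tag{6}$$

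For $2\le k\le j$, the points $(t_h,\varphi_h)$, $h=k-2,k-1,k$, are not collinear. For $k=2,3$, two are distinct points of the horizontal axis and the third is off it. For $k\ge4$, the $t_h$ increase and the $\varphi_h$ are not monotone. Hence there is a unique solution of

$$\begin{aligned}\alpha_k+\beta_k+\gamma_k&=1,\\ \alpha_kf_{k-2}+\beta_kf_{k-1}+\gamma_kf_k&=0,\\ \alpha_kt_{k-2}+\beta_kt_{k-1}+\gamma_kt_k&=t_{k+1}.\end{aligned} \tag{7}$$

If $\alpha_k=0$ then $t_{k+1}=q_k$, and if $\gamma_k=0$ then $t_{k+1}=q_{k-1}$. Both are impossible because $t_{k+1}>2$. Thus $\alpha_k\gamma_k\ne0$.

Starting from $w_0=-1$ and $w_1=z_1$, define for $2\le k\le j$

$$w_k=-\frac{\alpha_kw_{k-2}+\beta_kw_{k-1}}{\gamma_k},\qquad z_{k+1}=\alpha_kz_{k-2}+\beta_kz_{k-1}+\gamma_kz_k. \tag{8}$$

The determinants $D_k=f_{k-1}w_k-f_kw_{k-1}$ satisfy $D_1=\delta$ and $\gamma_kD_k=\alpha_kD_{k-1}$, so none vanishes.

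By (7) and (8), the origin is the affine combination of the points $(f_h,w_h)$, $h=k-2,k-1,k$, with weights $\alpha_k,\beta_k,\gamma_k$. These points are not collinear. Otherwise their line would contain the origin, and $D_k$ would be zero.

All these quantities are rational functions of $u$ without poles on $\mathcal I$. For $2\le k\le j$, the map $u\mapsto t_k(u)$ is an invertible Möbius or affine map. We can therefore choose $\psi_k\in C^\infty(\mathbb R)$ with

$$\psi_k(t_k(u))=z_k(u)-w_k(u),\qquad u\in\mathcal I. \tag{9}$$

With $\psi_0=1$ and $\psi_1=0$, identity (9) also holds for $k=0,1$.

**Step 3: The map.** On each line $i$ we prescribe $g$ near the following *pieces*.

| Piece (values of $t$) | Value of $g$ nearby |
|---|---|
| $\{\delta\}$ | $(\tau,\kappa)$ |
| $t_2(\mathcal I)$ | $(0,\kappa\psi_2(t))$ |
| $[k-\frac14,k+\frac14]$, for $3\le k\le j$ | $(\varphi_k,\kappa\psi_k(t))$ |
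| the *exit pieces* $[j+\frac34,j+\frac54]$, $[-4jT,-T]$, $\{T\}$ | $(0,\delta)=c_{i'}$ |

We add the *outer piece* $\{\|x\|\ge\ell\}$, with value $c_0$. The pieces are disjoint closed sets. They miss the origin and the three sets $\mathcal Id_i$.

Multiply each value by a smooth cutoff equal to $1$ near its piece, and let $g$ be the sum. We take the supports pairwise disjoint, compact except for the outer one, and missing the origin and the sets $\mathcal Id_i$. Each cutoff is chosen as soon as its piece is known:

1. first those of the fixed pieces, supported outside $\bar B(0,2)$;
2. after $T$, those of $\{T\}$ and $[-4jT,-T]$, supported outside $\bar B(0,T/2)$;
3. after $\delta$, those of $\{\delta\}$, supported outside $\bar B(0,3\delta/4)$;
4. after $\tau$, those of $t_2(\mathcal I)$.

Then

$$g=Tg_1+\delta g_2+\tau g_3+\kappa g_4,$$

where each $g_h$ has bounded derivatives and depends only on the parameters that precede its coefficient. Choosing the parameters successively small gives (a), with $c=c_0$.

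Inside $B(0,\ell)$, each piece has measure zero and lies at positive distance from the origin. Let $M$ be the number of pieces. We can make each support avoid a ball $B(0,r_0)$ and meet $B(0,\ell)$ in measure at most $\omega(r_0)/M$, with $r_0>0$ depending on the piece. Since $\omega$ is nondecreasing, this gives (b).

**Step 4: Passage along one line.** A *state* for line $i$ is a pair $(b,u)$, where $u\in\mathcal I$ and $b$ lies in one of the prescribed neighborhoods on which $g=c_i$. It represents the three consecutive points

$$x_{-1}=b,\qquad x_0=c_i,\qquad x_1=c_i-z_1F(c_i)=(u,\kappa z_1). \tag{10}$$

Here we used $F(c_i)=(\delta-\tau,-\kappa)$. Subscripts count the points within a passage.

Fix a compact set of states and a linear map $P:\mathbb R^n\to\mathbb R^2$ such that $Pb$ and $Pd_i$ are independent throughout this set. Compute $x_2$ by (5) and the later points by (4). If $b\in\Pi$ and $P$ is injective on $\Pi$, the first step is also (4).

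**Claim.** *For small $\kappa>0$, uniformly on this set, the points $x_2,\dots,x_{j+5}$ are defined and every triple of residuals used is noncollinear. Moreover $x_{j+4}=c_{i'}$, and $(x_{j+3},x_{j+4},x_{j+5})$ is represented by a state $\Psi_i(b,u)$ for line $i'$. The points and $\Psi_i$ extend smoothly in $(b,u,\kappa)$ to $\kappa=0$, where*

$$\Psi_i(b,u)=(Td_i,u_*),\qquad u_*=\frac{\delta^2}{2\delta-\tau}\in\operatorname{int}\mathcal I. \tag{11}$$

*Entry.* For small $\kappa$ we have $g(x_1)=0$. At $\kappa=0$ the projected residuals are

$$Pb-\delta Pd_i,\qquad(\delta-\tau)Pd_i,\qquad uPd_i.$$

They are not collinear, and their weights are $(0,z_2,1-z_2)$, with $1-z_2\ne0$. The weights are thus smooth near $\kappa=0$, and

$$x_2=\lambda_{-1}c_i+\lambda_0g(c_i)=(\lambda_{-1}\delta+\lambda_0\tau,\ \kappa\lambda_0). \tag{12}$$

So for $k=0,1,2$ we can write $x_k=(\hat t_k,\kappa\hat z_k)$, where $(\hat t_k,\hat z_k)$ is smooth and equals $(t_k,z_k)$ at $\kappa=0$.

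*Steering.* Suppose this representation holds up to an index $k$ with $2\le k\le j$. By Step 3,

$$F(x_h)=\big(\hat t_h-\varphi_h,\ \kappa(\hat z_h-\psi_h(\hat t_h))\big),\qquad0\le h\le k.$$

Dividing the second coordinates by $\kappa$ does not change the weights in (4). By (9), the divided residuals equal $(f_h,w_h)$ at $\kappa=0$. By Step 2, the last three are not collinear, so the weights are smooth and equal $(\alpha_k,\beta_k,\gamma_k)$ at $\kappa=0$. Equations (7) and (8) now give the representation for $k+1$. By induction it holds up to $j+1$. In particular, $x_{j+1}$ is near an exit piece.

*Exit.* From here on we do not divide by $\kappa$. At $\kappa=0$, the residuals of $x_{j-1},x_j,x_{j+1}$ are

$$(f_{j-1},0),\qquad(f_j,0),\qquad(t_{j+1},-\delta).$$

They are not collinear, and their weights are $(f_j,-f_{j-1},0)/(f_j-f_{j-1})$. Hence $x_{j+2}$ is smooth and equals $(q_j,0)$ at $\kappa=0$. By (6), this is a point of an exit piece.

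At $\kappa=0$, the next three residuals are

$$(f_j,0),\qquad(t_{j+1},-\delta),\qquad(q_j,-\delta).$$

They are not collinear, and their weights have the form $(1,-\mu,\mu)$. Since $g(x_{j+1})=g(x_{j+2})$, the point $x_{j+3}$ is smooth and equals $g(x_j)=(T,0)$ at $\kappa=0$. Thus, for small $\kappa$, we have $g=c_{i'}$ near each of $x_{j+1},x_{j+2},x_{j+3}$.

These three points become collinear at $\kappa=0$, so we must check that they are not collinear for small $\kappa>0$. The vectors $c_i$ and $g(c_i)$ are then independent, and $x_0\ne x_1$ lie on the line joining them. By (12), $x_2$ is off this line, because $\lambda_{-1}+\lambda_0\ne1$. In the steps producing $x_3,\dots,x_{j+3}$, the weights of the oldest point are close to

$$\alpha_2,\ \dots,\ \alpha_j,\qquad\frac{f_j}{f_j-f_{j-1}},\qquad1.$$

None of these is zero. By Lemma 2.1(a), $x_{j+1},x_{j+2},x_{j+3}$ are not collinear. Their residuals are their translates by $-c_{i'}$, so (4) applies and gives $x_{j+4}=c_{i'}$ exactly.

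Finally, at $\kappa=0$ the residuals of $x_{j+2},x_{j+3},x_{j+4}$ are

$$(q_j,-\delta),\qquad(T,-\delta),\qquad(0,\delta-\tau).$$

They are not collinear. The weight $\theta$ of the last one is smooth and equals $\delta/(2\delta-\tau)$ at $\kappa=0$. We obtain

$$x_{j+5}=(1-\theta)c_{i'}+\theta g(c_{i'})=c_{i'}-\theta F(c_{i'}).$$

This has the form (10) on line $i'$, with parameter $\delta-\theta(\delta-\tau)$, which equals $u_*$ at $\kappa=0$. The claim follows.

**Step 5: The whole run.** Let $W_i\subset\Pi\times\mathbb R$ be a closed ball centered at $(Td_i,u_*)$. Choose it independently of $\kappa$, and so small that its elements are states for line $i'$ with $b$ off that line.

Let $x^0\in K$. The map $g$ is locally constant at $x^0$ and at $c_0$. Hence $H_0=H_1=I$, $x^1=c_0$ and $x^2=g(c_0)$. These three points form the state $(x^0,\tau)$ for line $0$.

The coordinates of $x^0$ are distinct, so $Px^0$ and $Pd_0$ are independent for each of the finitely many pairs of columns. By Lemma 2.1(b), the next step is (5). All later updates involve only residuals in $\Pi$. As long as these are not collinear, every admissible choice of columns gives the step (4).

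By the claim, for small $\kappa$ we have

$$\Psi_0(K\times\{\tau\})\subset\operatorname{int}W_0,\qquad\Psi_1(W_0\cup W_2)\subset\operatorname{int}W_1,\qquad\Psi_2(W_1)\subset\operatorname{int}W_2.$$

Since (11) is constant, we may also assume that the derivatives of $\Psi_1$ and $\Psi_2$ have norm at most $1/2$ on these balls.

If $m$ is finite, the point $x_{j+3}$ of the first passage is $x^{m+1}$. Every later passage takes $j+4=m$ steps. So the remaining restarts occur exactly at the points $x_{j+3}$. There $J=I$, and the restart step gives $g(x_{j+3})=c_{i'}$, just as (4) does. The restarts therefore leave the run unchanged.

The run passes along line $0$ once, and then alternates between lines $1$ and $2$ forever. The map $\Psi_2\Psi_1$ is a contraction of $W_2$, so the run approaches a sequence of period $2\ell$.

All $x^k$ with $k\ge1$ are uniformly close to a fixed compact subset of $B(0,\ell)\setminus\{0\}$. This gives $\rho'$, and also $\|F(x^k)\|\ge(1-\varepsilon)\rho'$. This proves (c). ∎

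**Proof of Theorem 3.1:** We insert successively smaller traps. Start with $F_1(x)=x$, $a_1=0$ and $O_1=B_0=B(0,2)$. Put $\omega_\nu(r)=2^{-\nu-1}\omega(r/2)$.

Suppose that $F_\nu(x)=x-a_\nu$ on an open set $O_\nu\ni a_\nu$, and that the runs trapped at earlier stages stay uniformly away from $a_\nu$. Choose $\rho_\nu>0$ so that $B(a_\nu,4\rho_\nu)$ lies in $O_\nu$ and contains no point of those runs.

In the shell $A_\nu=\{\rho_\nu\le\|x\|\le4\}$, choose a compact set $K_\nu$ of points with distinct coordinates such that $|A_\nu\setminus K_\nu|\le\omega_\nu(\rho_\nu)$. Include in it a point of norm $2\rho_\nu$, so that this stage traps at least one run. Proposition 3.2, applied with $\rho_\nu,K_\nu,\omega_\nu$, gives $g^\nu,c^\nu,Z_\nu$ with

$$\|g^\nu\|_\nu\le\min\{2^{-\nu}\varepsilon,\rho_\nu\}.$$

Define

$$a_{\nu+1}=a_\nu-c^\nu,\qquad F_{\nu+1}(x)=F_\nu(x)+c^\nu-g^\nu(x-a_{\nu+1}),$$

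$$B_\nu=B(a_{\nu+1},\rho_\nu),\qquad O_{\nu+1}=B_\nu\setminus(a_{\nu+1}+Z_\nu).$$

Then $F_{\nu+1}=F_\nu$ outside $B_\nu$, and $\bar B_\nu\subset\bar B(a_\nu,2\rho_\nu)\subset O_\nu$. On $O_\nu$ we have

$$F_{\nu+1}(x)=(x-a_{\nu+1})-g^\nu(x-a_{\nu+1}).$$

Hence every point of $O_\nu\cap(a_{\nu+1}+K_\nu)$ is trapped for $F_{\nu+1}$. The earlier runs are unchanged, and the induction continues.

The maps $F_\nu$ converge with all derivatives to a map $F$. Its derivatives of positive order are bounded, and $\|J-I\|\le\varepsilon<1$, so $F$ is a diffeomorphism. The balls $B_\nu$ are nested and $\rho_{\nu+1}\le\rho_\nu/4$, so they shrink to $x_*=\lim a_\nu$. Passing to the limit in $F_\nu(a_\nu)=0$ and $F_\nu'(a_\nu)=I$ completes (a).

Each run trapped at stage $\nu$ avoids $\bar B_{\nu+1}$, which contains all later modifications. It is therefore trapped for $F$, and its cycle lies in $\bar B_\nu$.

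Put

$$E_\nu=Z_\nu\cup(A_\nu\setminus K_\nu),\qquad E=\{x_*\}\cup\bigcup_{\nu\ge1}(a_{\nu+1}+E_\nu).$$

A point of $B_0\setminus E$ lies in some $B_{\nu-1}\setminus B_\nu$. It then lies in $O_\nu\cap(a_{\nu+1}+K_\nu)$, and is trapped. Since $\|x_*\|\le2\rho_1\le1$, this proves (c).

If $x\in a_{\nu+1}+E_\nu$, then $x\notin O_{\nu+1}$, so $\|x-a_{\nu+1}\|\ge4\rho_{\nu+1}$. Also $\|x_*-a_{\nu+1}\|\le2\rho_{\nu+1}$. Hence $\|x-a_{\nu+1}\|\le2\|x-x_*\|$, and

$$|E\cap B(x_*,r)|\le\sum_{\nu\ge1}|E_\nu\cap B(0,2r)|\le\sum_{\nu\ge1}2\omega_\nu(2r)=\omega(r).$$

This is (b). ∎

## 4 General initial data in the plane

Let $n=2$ and $m=\infty$. We now show that the failure depends neither on exact initial matrices nor on $F$ being affine in certain regions.

By Lemma 2.1(a), ITCUM iterates the sequential secant map

$$\mathcal S_F:(x^{k-2},x^{k-1},x^k)\mapsto(x^{k-1},x^k,x^{k+1}),$$

defined on triples with noncollinear residuals. Note that $\mathcal S_{AF}=\mathcal S_F$ for every nonsingular matrix $A$.

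A periodic orbit of $\mathcal S_F$ is an *attracting cycle* if the derivative of its return map has spectral radius less than $1$. A cycle contains no root, since a root would be repeated at once and the next triple would be degenerate.

Let $U$ be the set of noncollinear triples $(v^0,v^1,v^2)$ such that $v^0\ne0$, the vectors $v^1,v^2$ are independent, and neither $v^2$ nor $v^2-v^1$ is parallel to $(1,1)^\top$. The complement of $U$ is the zero set of a nonzero polynomial.

Let $X$ be one of the following complete spaces of maps from the closed unit disc to $\mathbb R^2$ with $F(0)=0$:

- the closure of the smooth maps in the $C^{1,p}$ norm, for a fixed $0<p<1$;
- the smooth maps whose derivatives of order at least two vanish at $0$, with the $C^\infty$ topology.

Every member of $X$ satisfies a condition of the form (2). Orbits are understood to remain in the open disc.

**Theorem 4.1** *For every $F$ in a residual subset of $X$, the root $0$ is regular, and there are radii $r_\nu\to0$ and attracting cycles $\Gamma_\nu$ in $B(0,r_\nu)$ with the following properties.*

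*(a) For each compact $K'\subset U$, the set $r_\nu K'$ lies in the basin of $\Gamma_\nu$ for all large $\nu$.*

*(b) Started from three independent uniform points of $B(0,r_\nu)$, the sequential secant method approaches $\Gamma_\nu$ with probability tending to $1$.*

*(c) For almost every pair of matrices $(H_0,H_1)$, the proportion of points $x^0\in B(0,r_\nu)$ from which ITCUM without restarts approaches $\Gamma_\nu$ tends to $1$.*

**Lemma 4.2** *Let $n=2$ and $m=\infty$. Let $K'\subset U$ be a compact set of triples whose points have norm at least $\rho$. In Proposition 3.2 we can also arrange that $K'$ lies in the basin of an attracting cycle in $B(0,\rho)$, with $\|x^k\|<\rho$ for all $k\ge3$.*

**Proof:** We use the notation of that proof. A triple of $K'$ lies in the outer piece, so $x^3=c_0$. Then $x^4=c_0-\theta F(c_0)$, where $\theta$ is the weight of $c_0$ in (4).

Write $d_0=\xi_1v^1+\xi_2v^2$ and $\xi=\xi_1+\xi_2$. On $K'$, the number $|\xi|$ is bounded and bounded away from zero. At $\tau=\kappa=0$, the weights solve

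$$\lambda_1v^1+\lambda_2v^2+(2\theta-1)\delta d_0=0,\qquad\lambda_1+\lambda_2=1-\theta.$$

For small $\delta$ the solution is unique, and the parameter in (10) is

$$u=\delta(1-\theta)=\frac{-\delta^2\xi}{1-2\delta\xi}.$$

Choose $\delta$ so that $2\delta^3\le|u|\le\delta/2$ on $K'$. By continuity, $u\in\mathcal I$ for small $\tau$ and $\kappa$. So $(v^2,u)$ belongs to a compact set of states for line $0$, independent of $\kappa$, with $v^2$ off that line. Steps 4 and 5 now show that the run approaches the cycle.

It remains to check that the cycle is attracting. Consider its triple $(x_{j+1},x_{j+2},x_{j+3})$ on line $2$. Two steps take each nearby triple to a state in $W_2$, by a smooth map $\Xi$. Let $\Theta$ be the smooth map taking that state to the next exit triple on line $2$.

The return map on triples is $\Theta\Xi$, while $\Xi\Theta=\Psi_2\Psi_1$. At the corresponding fixed points, their derivatives have the same nonzero eigenvalues. These have modulus at most $1/4$. ∎

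**Proof of Theorem 4.1:** Choose increasing compact sets $K'_\nu\subset U$ whose interiors cover $U$. Let $\mathcal G_\nu$ consist of the maps $F\in X$ with $J(0)$ nonsingular for which, for some $0<r<1/\nu$, the set $rK'_\nu$ lies in the basin of an attracting cycle in $B(0,r)$.

*The set $\mathcal G_\nu$ is open.* In a suitable norm, the return map sends a small closed ball into its interior, with derivative of norm less than $1$. By compactness, the orbits from $rK'_\nu$ enter this interior within a bounded number of steps. Both facts survive small $C^1$ perturbations of $F$.

*The set $\mathcal G_\nu$ is dense.* Let $F\in X$ be smooth, and let $\chi$ be a smooth cutoff equal to $1$ on $B(0,1/2)$ and supported in $B(0,1)$. As $h\to0$,

$$\chi(x/h)\big(F(x)-J(0)x\big)\to0\quad\text{in }X.$$

In the first space its norm is $O(h^{1-p})$. In the second, all its derivatives tend uniformly to zero by Taylor's theorem. After also adding a small linear map, it thus suffices to approximate a map $F$ that equals $Ax$ on some $B(0,h)$, with $A$ nonsingular.

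Choose $r<\min\{1/\nu,h/2\}$ so that all points of the triples in $rK'_\nu$ lie in $B(0,h/2)$. Choose $\rho<r$ smaller than their norms, and take $g$ from Lemma 4.2 for the set $rK'_\nu$. The map

$$F(x)-\chi(x/h)Ag(x)$$

belongs to $X$, since $g$ vanishes near $0$. It equals $A(x-g(x))$ on $B(0,h/2)$, so it belongs to $\mathcal G_\nu$. It is arbitrarily close to $F$, because $N$ and $\varepsilon$ are at our disposal.

By Baire's theorem, $\bigcap_\nu\mathcal G_\nu$ is residual and dense. Its members satisfy (a). Since $U$ has full measure, (b) follows.

For (c), put $G_k=I-H_kJ(0)$ and fix $v\ne0$. The affine map $(H_0,H_1)\mapsto(G_0,G_1)$ is invertible, and the triple $(v,G_0v,G_1G_0v)$ lies in $U$ for some pair. Membership in $U$ is the nonvanishing of a polynomial, so this holds for almost every pair. For each such pair it then holds for almost every $v$.

If $x^0=r_\nu v$, then

$$r_\nu^{-1}(x^0,x^1,x^2)\longrightarrow(v,G_0v,G_1G_0v).$$

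By (a), for almost every $v\in B(0,1)$ the run approaches $\Gamma_\nu$ for all large $\nu$. Dominated convergence gives (c). ∎

## 5 Conclusions

For restart periods $m\ge8$, and without restarts, smoothness, exact Jacobians and nonzero pivots do not make ITCUM converge from most nearby points. They imply no positive lower bound on the measure of the convergent starts, and no admissible rule for the columns changes this. A valid local theorem needs more, such as a quantitative condition on the pivots, the freedom to drop the older secant equation, or a further assumption on $F$.

The examples concern convergence in exact arithmetic. Their cycles contain points with very small residuals, so a practical stopping test may well be met.

We have not settled whether Theorem 3.1 holds for $2\le m\le7$, where we prove only Proposition 2.2. We also do not know whether $E$ can have measure zero, whether $F$ can be real analytic, or whether Theorem 4.1 extends to $n\ge3$.

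## References

[1] Dai, Y.-H. (2002). Convergence properties of the BFGS algorithm, *SIAM J. Optim.* **13**, pp 693-701.

[2] Ferreira-Mendonça, L.; Pérez, R.; Lopes, V. L. R. (2003). Inverse $q$-columns updating methods for solving nonlinear systems of equations, *J. Comput. Appl. Math.* **158**, pp 317-337.

[3] Gragg, W. B.; Stewart, G. W. (1976). A stable variant of the secant method for solving nonlinear equations, *SIAM J. Numer. Anal.* **13**, pp 889-903.

[4] Lerman, G.; Zhang, T. (2026). When windowed Anderson acceleration converges faster, arXiv:2610.30073.

[5] Lopes, V. L. R.; Ferreira-Mendonça, L.; Pérez, R. (2002). *An Inverse Two-Columns Updating Method for solving large-scale nonlinear systems of equations*, Research Report 1/2002, IMECC-UNICAMP, Campinas.

[6] Lopes, V. L. R.; Martínez, J. M. (1995). Convergence properties of the inverse column-updating method, *Optimization Methods and Software* **6**, pp 127-144.

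[7] Mai, V. V.; Johansson, M. (2020). Anderson acceleration of proximal gradient methods, arXiv:1910.08590.

[8] Martínez, J. M. (1979). Three new algorithms based on the sequential secant method, *BIT* **19**, pp 236-243.

[9] Martínez, J. M.; Zambaldi, M. C. (1992). An inverse column-updating method for solving large-scale nonlinear systems of equations, *Optimization Methods and Software* **1**, pp 129-140.

[10] Ortega, J. M.; Rheinboldt, W. C. (1970). *Iterative solution of nonlinear equations in several variables*, Academic Press, NY.

[11] Quartz, T.; Liu, J.; De Sterck, H. (2026). On the global convergence of Anderson acceleration, arXiv:2612.02735.

[12] Toth, A.; Kelley, C. T. (2015). Convergence analysis for Anderson acceleration, *SIAM J. Numer. Anal.* **53**, pp 805-819.

[13] Wolfe, P. (1959). The secant method for simultaneous nonlinear equations, *Comm. ACM* **2**(12), pp 12-13.
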